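# The price of restarts in rare event prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning can predict a rare event from much less data than the event's timescale. We show that this advantage is paid for in restarts, and we determine the price. Suppose that $M$ trajectories of total length $L$ determine the largest mean first passage time $H$ of a finite Markov chain with relative asymptotic variance $\varepsilon^2$. For every chain and every adaptive choice of initial conditions, we prove that

$$L\ \ge\ MH\left(e^{-M\varepsilon^2/2-3/2}-\delta\right),$$

where $\delta$ measures how far the passage time is from exponential. An analogous law holds for committors, where we also prove it at finite sample size for arbitrary estimators. At one extreme, short trajectories determine a small escape probability $x$ only if there are about $2\log(1/x)/\varepsilon^2$ of them. At the other, on an equilibrium trajectory, TD reduces the variance of direct counting by a factor of at most about $3/2$. Least-squares TD attains both constants. For escape probabilities of reversible chains with local transitions, it attains our bound up to a factor independent of the number of states.

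## 1 Introduction

Many important events are too slow to observe directly. A common remedy is to run short simulations from chosen initial conditions and combine them through a Bellman equation. In this way, molecular transitions have been characterized with data a thousand times shorter than their waiting times (Weare and Dinner, 2026). Cheng and Weare (2024) gave a theoretical explanation. For local chains on $n$ states with well spread initial conditions, least-squares TD (LSTD) has relative asymptotic variance $O(n^3)$, even if the event takes exponentially long.

That guarantee relies on many restarts, and restarts can be scarce. Preparing a molecule or a climate model in an atypical state is difficult, and an observational record may consist of a single trajectory. We therefore ask: *how many separate trajectories does it take to beat the timescale of a rare event by a given factor?* One sharp lower bound applies to every chain.

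Let $P$ be an irreducible transition matrix on $[n]=\{1,\dots,n\}$ with invariant distribution $p$. Fix $D\subsetneq[n]$ and let $T=\min\{t\ge0:X_t\notin D\}$. We consider two value functions $u$. The first is the **mean first passage time** $\mathbf E_k[T]$. The second is the **committor**

$$q(k)=\mathbf P_k[X_T\in B],\qquad\text{where } D^{\rm c}=A\sqcup B .$$

### 1.1 Trajectory data and temporal difference learning

A *sampling scheme* observes transitions $(Y_t,Y_t')$ one at a time. Using past observations and independent randomness, it either stops or chooses a state $Y_t$ and sees $Y_t'\sim P(Y_t,\cdot)$. A new trajectory begins when $t=1$ or $Y_t\ne Y_{t-1}'$. This covers adaptive sampling and splitting. It also covers the data of Cheng and Weare, whose trajectories start from a distribution $\mu$ and stop at time $\tau\wedge T$. The rules of a scheme stay fixed when $P$ varies, so the initial conditions themselves carry no information about $P$.

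Let $m(k)$ be the expected number of observed transitions out of $k$, and assume that the expected total length $L=\sum_km(k)$ is finite. The row vector $mP-m$ is the expected count of end points minus that of start points. If $M$ is the expected number of trajectories, then

$$\tfrac12\|mP-m\|_1\le M. \tag{1}$$

Our variance bounds use only this property of $M$. In particular, equilibrium data, $m=Lp$, satisfy (1) with $M=0$.

The *pooled LSTD estimator* $\tilde u$ solves the one-step Bellman equation with $P$ replaced by the empirical matrix of all observed transitions. Let $G(i,k)$ be the expected number of visits to $k$ before time $T$, starting from $i$. Define

$$\sigma_i^2(m)=\sum_{k\in D}\frac{G(i,k)^2}{m(k)}\,\mathbf{Var}_k[u(X_1)],\tag{2}$$

with $0/0=0$. The following lemma collects standard facts, and Appendix A recalls the argument.

**Lemma 1.** *Suppose $m>0$ on $D$, and repeat the scheme $R$ times independently. As $R\to\infty$, $\sqrt R\,(\tilde u(i)-u(i))$ converges in distribution to $\mathcal N(0,\sigma_i^2(m))$, and no regular estimator has smaller asymptotic variance. The same holds for one trajectory of length $R$, with $m=p$. For the data of Cheng and Weare, the asymptotic variance of $\tau$-step LSTD is at least $\sigma_i^2(m)$.*

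Thus a lower bound on the *relative asymptotic variance* $\sigma_i^2(m)/u(i)^2$ limits every lag time and every competing regular estimator.

### 1.2 Our contributions

Theorem 1 bounds (2) from below by an explicit function of the number of trajectories and the expected number of spontaneous rare events in the data. It assumes neither locality nor reversibility. Theorem 2 removes the asymptotics for the committor. It gives the same leading constant for arbitrary estimators at finite sample size, uniformly over chains.

We then show that these bounds are sharp. A biased random walk attains the whole tradeoff curve (Proposition 1). For the three-well chain of Cheng and Weare, the best relative asymptotic variance per trajectory has order $n$, and the committor variance in their equilibrium experiment has a closed form (Proposition 2). Finally, for escape probabilities of reversible chains satisfying their locality assumptions, pooled LSTD matches the lower bound up to a constant (Theorem 3).

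### 1.3 Related work

LSTD is due to Bradtke and Barto (1996). Variance formulas of the form (2) appear in Cheikhi and Russo (2023) and Cheng and Weare (2024). Cheikhi and Russo express the gain of TD over Monte Carlo through a trajectory pooling coefficient, and show that the gain can be enormous or absent. Khamaru et al. (2021) prove instance-dependent lower bounds on absolute error in discounted problems where restarts are free. Darve and Ryu (2013) study how the statistical error of a rate depends on the lag. The review of Weare and Dinner (2026) argues that equilibrium sampling is undesirable because it rarely visits transition states. To our knowledge, no earlier result quantifies this for all chains or gives a tradeoff between restarts and data length.

Our key lemma is a discrete Tanaka formula. Its equilibrium case is closely related to Krivov's observation that a cut profile along the committor is constant and equals the number of transitions (Krivov, 2013; see also Berezhkovskii and Szabo, 2013). Krivov (2021) develops such profiles for short trajectories in order to test candidate committors. We use a profile to bound Fisher information.

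Learning barriers from trajectories that relax downhill is also an established idea (Zhang et al., 2011; Palacio-Rodriguez and Pietrucci, 2022). Trendelkamp-Schroer and Noé (2016) combine such trajectories with a separately computed invariant distribution. Our upper bounds identify settings in which relaxation is optimal. For comparison, ideal adaptive splitting (Guyader et al., 2011) restarts about $\log^2(1/x)/\varepsilon^2$ times to estimate a probability $x$.

### 1.4 Notation

Subscripts on $\mathbf P$, $\mathbf E$ and $\mathbf{Var}$ give the initial state or distribution. We write $P_D$ for the restriction of $P$ to $D$, $T_k=\min\{t>0:X_t=k\}$, and $z_+=\max\{z,0\}$. For the committor, set

$$\nu=\sum_{a\in A}p(a)Pq(a),\qquad \rho=\max_{a\in A}Pq(a).$$

Here $Pq(a)$ is the probability of reaching $B$ from $a$ before returning to $A$, and $\nu$ is the equilibrium rate of transitions from $A$ to $B$. Chebyshev's integral inequality states that, for two functions on an interval that are monotone in the same direction, the mean of the product is at least the product of the means.

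## 2 A lower bound for relative asymptotic variance

For $0<x<1$ let $g_x(z)=\min\{z/x,(1-z)/(1-x)\}$, and let $g_0(z)=1-z$. Our bounds involve the function

$$V_x(M,N)=\int_0^1\frac{2\,g_x(z)^2}{N+Mz}\,dz .$$

**Theorem 1.** *Let $m\ge0$ satisfy (1) and have total mass $L>0$.*

*(a) For the committor, let $x=q(i)\in(0,1)$ and $N\ge\sum_{a\in A}m(a)Pq(a)$. Then*

$$\frac{\sigma_i^2(m)}{x^2}\ \ge\ (1-x)^2\,V_x(M,N).$$

*(b) For the mean first passage time, let $i$ maximize $u$. Put $H=u(i)$, $N=L/H$ and $\delta=1-\mathbf{Var}_i[T]/H^2$. Then $0\le\delta\le1$ and*

$$\frac{\sigma_i^2(m)}{H^2}\ \ge\ V_0(M,N)-\int_0^\delta\frac{2\,dz}{N+Mz}.$$

In both parts, $N$ represents the expected number of spontaneous events in the data. It may be far below one. An exponential passage time would have $\delta=0$. Some correction of this kind is necessary, because a deterministic passage time has $\delta=1$ and is learned without error.

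**Corollary 1.** *In either part of Theorem 1, suppose that $M>0$ and that the relative asymptotic variance is at most $\varepsilon^2$. Then, with $\delta=x$ in part (a),*

$$\frac NM+\delta\ \ge\ \exp\left(-\frac{M\varepsilon^2}2-\frac32\right).\tag{3}$$

In part (b), $N/M$ is the mean trajectory length divided by the timescale. At ten percent accuracy, each tenfold reduction of this ratio raises the lower bound on $M$ by about $460$, until the ratio reaches $\delta$. The two ends of the tradeoff are particularly simple.

**Stopped trajectories.** One trajectory of Cheng and Weare has $M=1$ and $N=0$. Evaluating $V_x(1,0)$ shows that, for every chain, every $\mu$ and every $\tau$,

$$\frac{\sigma_i^2(m)}{x^2}\ \ge\ 2\left(\log\frac1x-1+x\right).\tag{4}$$

**Equilibrium data.** For $m=Lp$ we take $M=0$ and $N=L\nu$. Since $\int g_x^2=1/3$,

$$\frac{\sigma_i^2(m)}{x^2}\ \ge\ \frac23\,\frac{(1-x)^2}{N}.\tag{5}$$

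Suppose that $A=\{a\}$ and that the chain can leave $a$ only by jumping to $i$. Along a long trajectory, each such jump starts an independent trial with success probability $x$. Counting successes gives relative asymptotic variance $(1-x)/N$. By (5), no regular estimator improves on counting by a factor of more than $3/(2(1-x))$.

An asymptotic statement could be misleading when the data are much shorter than the timescale. The next theorem applies directly in that regime.

**Theorem 2.** *Let $x=q(i)\in(0,1)$, let $M,L\ge1$, and let $0<\eta<1/2$. There are transition matrices $P_\theta$, $|\theta|\le\eta$, with $P_0=P$ and*

$$\frac{1-2\eta}{1+2\eta}P\le P_\theta\le\frac{1+2\eta}{1-2\eta}P\quad\text{entrywise},\tag{6}$$

*all reversible if $P$ is, with the following property. For every scheme that always uses at most $M$ trajectories and $L$ transitions, and every estimator $\hat q$,*

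$$\sup_{|\theta|\le\eta}\frac{\mathbf E^\theta\left[(\hat q-q_\theta(i))^2\right]}{x^2(1-x)^2}\ \ge\ \left[\frac{(1-2\eta)^{-6}}{V_x(M,\rho L)}+\frac{10}{\eta^2}\right]^{-1}.$$

*Here $q_\theta$ and $\mathbf E^\theta$ are the committor and expectation under $P_\theta$, and $q_\theta(i)=x+\theta x(1-x)$.*

Take $x\le1/2$ and $\eta=\varepsilon^{2/3}$ with $\varepsilon$ small. If the relative mean squared error is at most $\varepsilon^2$ throughout this family, then

$$(1-x)^2V_x(M,\rho L)\le(1+O(\varepsilon^{2/3}))\,\varepsilon^2,$$

with an absolute implied constant. Hence (3) holds with $N=\rho L$ and this slightly larger value in place of $\varepsilon^2$. Knowing the support of $P$, or knowing that it is reversible, does not evade the bound.

The proofs are in Appendix C. They rest on one lemma. For $y:[n]\to[0,1]$, define the expected overshoot of level $z\in[0,1]$ by

$$J_k(z)=\begin{cases}\mathbf E_k[(y(X_1)-z)_+],&y(k)<z,\\ \mathbf E_k[(z-y(X_1))_+],&y(k)\ge z.\end{cases}$$

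Note that $2\int_0^1J_k(z)\,dz=\mathbf E_k[(y(X_1)-y(k))^2]$.

**Lemma 2.** *If $m\ge0$ satisfies (1), then*

$$\sum_km(k)J_k(z)\le Mz+\sum_km(k)\,(Py-y)_+(k).$$

*In particular, $\sum_kp(k)J_k(z)\le\nu$ when $y=q$.*

*Proof.* Put $f_z=(z-y)_+$. Checking the two cases gives

$$J_k(z)=(Pf_z-f_z)(k)+\mathbf 1_{\{y(k)<z\}}(Py-y)(k).\tag{7}$$

The vector $mP-m$ sums to zero, so its positive part has mass at most $M$. Since $0\le f_z\le z$, we get $(mP-m)f_z\le Mz$. For the last claim, $(Pq-q)_+$ equals $Pq$ on $A$ and vanishes elsewhere. ∎

Apart from spontaneous events, a trajectory therefore contributes at most $z$ at level $z$, however long it runs.

## 3 Examples

We will use the following *relaxation scheme* for a reversible chain with $A=\{a\}$ and $B=\{b\}$. Run $M\ge1$ trajectories from $b$ until they reach $a$. Continue the last one until it has returned to $a$ another $r\ge0$ times.

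Stationarity gives $p(b)\mathbf P_b[T_a<T_b]=p(a)\rho=\nu$. By reversibility, a passage from $b$ to $a$ makes on average

$$\frac{p(k)}{p(b)}\cdot\frac{q(k)}{\mathbf P_b[T_a<T_b]}=\frac{p(k)q(k)}\nu$$

steps out of $k$. Likewise, a passage from $a$ to $b$ makes $p(k)(1-q(k))/\nu$ such steps. An excursion from $a$ makes $p(k)/p(a)$. The scheme therefore has

$$m(k)=\frac{p(k)}\nu\,(N+Mq(k)),\qquad N=r\rho=m(a)Pq(a).\tag{8}$$

**A biased random walk.** Fix $\gamma>0$ and let

$$P(k,k+1)=\frac1{1+e^\gamma},\qquad P(k,k-1)=\frac{e^\gamma}{1+e^\gamma},$$

with moves out of $[n]$ replaced by holding. Take $a=1$ and $b=n$. The passage from $1$ to $n$ takes time of order $e^{\gamma n}$.

**Proposition 1.** *(a) Consider $H=\mathbf E_1[T_n]$ under the relaxation scheme. Let $n\to\infty$ with $r/(Mn)\to\infty$. The lower bound in Theorem 1(b) is then $(1-o(1))V_0(M,L/H)$, and*

$$\frac{\sigma_1^2(m)}{H^2}\le\left((2e^\gamma-1)^3+o(1)\right)V_0(M,L/H).$$

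*(b) Let $M^*$ be the least number of trajectories with which a scheme of total length at most $n^3$ can estimate the committor at state $2$ with relative mean squared error at most $\varepsilon^2$, for all chains in the neighborhood (6) with $\eta=\varepsilon^{2/3}$. As $n\to\infty$ and then $\varepsilon\to0$,*

$$2-o(1)\ \le\ \frac{M^*\varepsilon^2}{\log(1/q(2))}\ \le\ \frac{2\sinh\gamma}\gamma+o(1).$$

In both parts, the ratio of the upper bound to the lower bound tends to one as $\gamma\to0$. So the coefficient $1/2$ in the exponent of (3) cannot be improved. Part (b) shows this with one data set that is exponentially shorter than the timescale.

**The three-well chain.** Cheng and Weare study the nearest neighbor chain with

$$P(k,k\pm1)=\frac{p(k\pm1)}{2(p(k)+p(k\pm1))},\qquad p(k)\propto\exp\left[\frac{n-1}{4\pi}\cos\frac{4\pi(k-1)}{n-1}\right],$$

holding otherwise. Here $A=\{1\}$ and $B=\{n\}$. For convenience, let $n\equiv1\pmod4$.

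**Proposition 2.** *(a) For $m=Lp$, the committor satisfies, uniformly in $i\in D$,*

$$\frac{\sigma_i^2(m)}{q(i)^2}=\left(\frac23+O(n^{-1/2})\right)\frac{(1-q(i))^2}{L\nu}.$$

*(b) For one trajectory started from any $\mu$ on $D$ and stopped at $\tau\wedge T$,*

$$\sigma_2^2(m)/q(2)^2\ge n/\pi-O(\log n).$$

*If $\mu$ is uniform on the two minimizers of $p$ and $\tau=n^2$, then $\sigma_i^2(m)/u(i)^2=O(n)$ for every $i\in D$ and both value functions.*

Part (a) shows that the constant $2/3$ in (5) is sharp. With $L=1/p(D)$, it describes the committor curves in Figure 4 of Cheng and Weare. By Lemma 1, the same formula applies to a single ergodic trajectory. Part (b) identifies the best order per trajectory as $n$, compared with their bound $O(n^3)$ for one-step trajectories. Both propositions are proved in Appendix B.

## 4 Rare event assumptions and a matching upper bound

Relaxation is efficient well beyond one dimension. We use Assumptions 2 and 3 of Cheng and Weare at lag one. Fix $c>0$, and draw an edge $k\to\ell$ when $k\in D$ and $P(k,\ell)\ge c$. Let $d(k,\ell)$ be the directed distance in this graph.

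**Assumption 1** (Connectivity). *$d(k,\ell)<\infty$ for all $k\in D$ and $\ell\in[n]$.*

**Assumption 2** (Sub-Gaussian tails). *There are $C,\beta>0$ such that $P(k,\ell)\le Ce^{-\beta d(k,\ell)^2}$ for all $k\in D$ and $\ell\ne k$.*

**Theorem 3.** *Let $P$ be reversible and satisfy Assumptions 1 and 2. Let $A=\{a\}$ and $B=\{b\}$, and suppose that $i\in D$ is the only other state to which $a$ can jump. Put*

$$x=q(i),\qquad \Lambda=\frac1M\log\left(1+\frac M{N+Mx}\right),\qquad K=C\sum_{d\ge1}d^2c^{-2d}e^{-\beta d^2}.$$

*The relaxation scheme satisfies*

$$\tfrac23(1-x)^3\Lambda\ \le\ \frac{\sigma_i^2(m)}{x^2}\ \le\ 4K\Lambda .$$

*The lower bound holds for every scheme with the same $M$ and $N$.*

*Proof.* Let $s=N/M$. Theorem 1, Chebyshev's integral inequality and concavity of the logarithm give

$$\frac{\sigma_i^2(m)}{x^2}\ge\frac2M\int_x^1\frac{(1-z)^2}{s+z}dz\ge\frac{2(1-x)^2}{3M}\log\left(1+\frac{1-x}{s+x}\right)\ge\tfrac23(1-x)^3\Lambda .$$

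For the upper bound, note that every path to $a$ passes through $i$. Hence $q\ge x$ on $D$, and $1-q(k)=G(k,i)P(i,a)$. Also $\nu=p(i)P(i,a)x$. Reversibility now gives $G(i,k)=x\,p(k)(1-q(k))/\nu$.

Put $v=s+x+q$, so that $N+Mq\ge Mv/2$ on $D$. By (2) and (8),

$$\frac{\sigma_i^2(m)}{x^2}\le\frac2{M\nu}\sum_{k\in D}p(k)\sum_{\ell}P(k,\ell)\frac{(v(\ell)-v(k))^2}{v(k)}.\tag{9}$$

Define $\xi(k,\ell)=(v(\ell)-v(k))^2/v(k)$ on edges of the graph, and $\xi=0$ elsewhere. Since $v>0$ and $Pv=v$ on $D$, every edge satisfies $v(\ell)\le v(k)/c$. Along a shortest path $k=k_0,\dots,k_d=\ell$, Cauchy–Schwarz therefore gives

$$\frac{(v(\ell)-v(k))^2}{v(k)}\le d\,c^{1-d}\sum_{j<d}\xi(k_j,k_{j+1}).$$

Different states at distance $d$ from $k$ give different paths, each of probability at least $c^d$. Summing over these states and using stationarity,

$$\sum_{k\in D}p(k)\sum_{\ell:\,d(k,\ell)=d}\frac{(v(\ell)-v(k))^2}{v(k)}\le d^2c^{1-2d}\,\mathbf E_p[\xi(X_0,X_1)].$$

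On an edge, every $z$ between $q(k)$ and $q(\ell)$ satisfies $s+x+z\le v(k)/c$. Lemma 2 thus yields

$$\mathbf E_p[\xi(X_0,X_1)]\le\frac2c\int_0^1\frac{\sum_kp(k)J_k(z)}{s+x+z}\,dz\le\frac{2\nu}c\,M\Lambda .$$

Insert Assumption 2 and the last two displays into (9). ∎

For $r=0$ and $x\le1/2$, the relative asymptotic variance per trajectory has order $\log(1/x)$. The number of states does not appear.

## 5 Conclusions and future work

On equilibrium data, TD gains at most a constant factor over counting rare transitions. Its exponential gains come from restarts. The number required grows logarithmically with the ratio of the timescale to the trajectory length, and LSTD attains the best universal constant.

Three questions remain. First, our finite-sample theorem concerns committors, while for passage times we bound the asymptotic variance. Second, Theorem 3 matches the lower bound in terms of $M$ and $N$, but relaxation is slow when it must cross deep wells. The best tradeoff in terms of $L$ may then be worse than the universal one. Third, our bounds do not cover side information such as a known invariant distribution, or simulation of modified dynamics.

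## A Proof of Lemma 1

For one run of the scheme, let $\zeta_k=\sum_t\mathbf 1_{\{Y_t=k\}}(u(Y_t')-Pu(k))$. These sums of martingale differences are centered and uncorrelated, with variances $m(k)\mathbf{Var}_k[u(X_1)]$. Subtracting the true and empirical Bellman equations gives

$$\tilde u-u=(I-\tilde P_D)^{-1}(\tilde P-P)u\quad\text{on }D.$$

By the law of large numbers, $\tilde u(i)$ is asymptotically linear with influence function $\sum_kG(i,k)\zeta_k/m(k)$. Its variance is (2).

This influence function is also the score at $\theta=0$ of the model whose rows in $D$ are

$$P(k,\ell)\left[1+\theta\,\frac{G(i,k)}{m(k)}\,(u(\ell)-Pu(k))\right].$$

Along this model, both the Fisher information and the derivative of $u(i)$ equal $\sigma_i^2(m)$. The convolution theorem (van der Vaart, 1998, Chapter 8) gives the claim about regular estimators. For one long trajectory, the same argument applies using the ergodic theorem and the martingale central limit theorem (Billingsley, 1961).

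Finally, put $\Gamma=(I-P_D^\tau)^{-1}$ and $\Omega=\sum_{t<\tau}P_D^t$. By orthogonality of martingale increments, the variance in Theorem 1 of Cheng and Weare equals

$$\sum_{j\in D}\mathbf{Var}_j[u(X_1)]\sum_{k\in D}\frac{\Gamma(i,k)^2\,\Omega(k,j)}{\mu(k)}.$$

Since $G=\Gamma\Omega$ and $m=\mu\Omega$, Cauchy–Schwarz bounds the inner sum below by $G(i,j)^2/m(j)$. ∎

## B Properties of the Markov chains in Section 3

**Proof of Proposition 1(a).** Let $x'=(e^{\gamma(n-1)}-1)^{-1}$. Then $q(k)+x'=x'e^{\gamma(k-1)}$, and $\nu$, $\rho$ and $x'$ all have order $e^{-\gamma n}$. The downward drift gives $H':=\mathbf E_n[T_1]=O(n)$. The occupation formulas preceding (8) give

$$H'=\sum_k\frac{p(k)q(k)}\nu,\qquad H+H'=\frac1\nu,\qquad L=\frac N\nu+MH'.$$

With $s=N/M$, it follows that $\nu H\to1$, $sH/n\to\infty$ and $L/H=(1+o(1))N$.

For the passage time, $D=[n-1]$ and $G(1,k)=p(k)(1-q(k))/\nu$. Let $y=1-u/H$. Since $p(k)P(k,k+1)(q(k+1)-q(k))=\nu$,

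$$0\le y(k+1)-y(k)=\frac{p(1)+\dots+p(k)}{p(k)P(k,k+1)H}\le\frac{q(k+1)-q(k)}{\nu H}.$$

So $y$ is a $(\nu H)^{-1}$-Lipschitz function of $q$, and $y\le q/(\nu H)$. With $J_k$ defined from $q$, equations (2) and (8) give

$$\frac{\sigma_1^2(m)}{H^2}\le\frac{2}{(\nu H)^2}\int_0^1\sum_k\frac{p(k)J_k(z)}\nu\,\frac{(1-q(k))^2}{N+Mq(k)}\,dz.$$

Put $h=(e^\gamma-1)(1+x')$. For large $n$ we have $x'\le s$, so $J_k(z)>0$ implies $|z-q(k)|\le h\min\{1,s+q(k)\}$. For such $z$, the last fraction is at most $(1+h)(1-z+h)^2/(N+Mz)$. Chebyshev's integral inequality gives

$$\int_0^1\frac{2\,dz}{N+Mz}\le3V_0(M,N).\tag{10}$$

By Lemma 2, Minkowski's inequality and (10),

$$\frac{\sigma_1^2(m)}{H^2}\le\frac{(1+h)(1+\sqrt3h)^2}{(\nu H)^2}\,V_0(M,N)\le\frac{(1+2h)^3}{(\nu H)^2}\,V_0(M,N).$$

This proves the upper bound.

Next, the identity $\mathbf E_1[T^2]=2\sum_kG(1,k)u(k)-H$ gives

$$\delta H=1+2\sum_kG(1,k)y(k)\le1+\frac{2H'}{\nu H}=O(n).$$

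Thus $\delta=o(\min\{1,s\})$. The correction in Theorem 1(b) is $O(\delta/N)$, whereas (10) implies $V_0(M,N)\ge\min\{1,s\}/(3N)$. The correction is therefore negligible. ∎

Part (b) needs a finite-sample estimate. Its proof uses the classical branching structure of edge crossings (Harris, 1952).

**Lemma 3.** *Fix $0<\lambda_-\le\lambda_+<1$ and $\alpha>0$. Consider irreducible nearest neighbor chains with $\lambda_k:=P(k,k+1)/P(k,k-1)\in[\lambda_-,\lambda_+]$ for $1<k<n$. Use the relaxation scheme with $r=0$ and $M=\lceil\alpha n\rceil$. Uniformly over these chains, as $n\to\infty$, pooled LSTD satisfies*

$$\mathbf E\left[\left(\frac{\tilde q(2)}{q(2)}-1\right)^2\right]\le\exp\left(\frac{1/\lambda_--\lambda_-}\alpha\right)-1+o(1).$$

*Proof.* Implied constants depend only on $\lambda_\pm$ and $\alpha$. Let $W_k$ count the steps $k+1\to k$. There are $W_k-M$ steps $k\to k+1$, and $W_1=M$.

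Generate the successive non-holding moves out of each state from an independent list. The last move from $k$ is downward, so list $k$ is read exactly up to its $W_{k-1}$-th downward move. By induction, $W_{k-1}$ depends only on the lists below $k$. Given those lists, $W_k-M$ is a sum of $W_{k-1}$ independent geometric variables with mean $\lambda_k$ and variance $\lambda_k(1+\lambda_k)$. The resulting recursions for the mean and variance give

$$\mathbf E[W_k]\ge M\frac{1-\lambda_-^k}{1-\lambda_-},\qquad\mathbf{Var}[W_k]=O(M).$$

Since $W_k\ge M$, it follows that $\|1/W_k-1/\mathbf E[W_k]\|_{L^2}=O(M^{-3/2})$.

The empirical value of $\lambda_k$ is $\tilde\lambda_k=(W_k-M)/W_{k-1}$. Conditionally on the lower lists, $\tilde\lambda_k/\lambda_k$ has mean one, variance $(1+1/\lambda_k)/W_{k-1}$, and fourth moment $1+O(1/M)$. So $Z_j=\prod_{k=2}^j\tilde\lambda_k/\lambda_k$ is a mean one martingale, bounded in $L^4$. By Cauchy–Schwarz,

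$$\mathbf E[Z_k^2]\le\mathbf E[Z_{k-1}^2]\left(1+\frac{1/\lambda_--\lambda_-+O(\lambda_-^k)}M\right)+O(M^{-3/2}).$$

Iteration proves the claimed bound with $Z_{n-1}$ in place of $\tilde q(2)/q(2)$.

It remains to compare these two variables. The weights $\omega_j=q(j+1)-q(j)$ sum to one and satisfy $\omega_j\le\lambda_+^{n-1-j}$. Solving the true and empirical Bellman equations gives

$$\frac{\tilde q(2)}{q(2)}=\frac{Z_{n-1}}\Xi,\qquad\Xi=\sum_{j=1}^{n-1}\omega_j\prod_{k=j+1}^{n-1}\frac{\tilde\lambda_k}{\lambda_k}.$$

The $j$-th product has mean one and variance $O((n-1-j)/M)$, so $\Xi\to1$ in $L^2$. Moreover, $\tilde q(2)/q(2)$ is either zero or a weighted harmonic mean of the $Z_j$. It is thus at most $\max_jZ_j$, which is bounded in $L^4$ by Doob's inequality. The difference $\tilde q(2)/q(2)-Z_{n-1}$ tends to zero in probability and is bounded in $L^4$. It therefore tends to zero in $L^2$. ∎

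**Proof of Proposition 1(b).** Here $x=q(2)$ satisfies $\log(1/x)=\gamma n+O(1)$ and $\rho\le x$. Hence $\rho L/M+x\le(n^3+1)x$. The lower bound follows from the finite-sample form of (3) stated after Theorem 2.

For small $\eta$, every chain in (6) satisfies the hypothesis of Lemma 3 with $\lambda_\pm=e^{-\gamma}(1+O(\eta))$. A choice $\alpha=(2\sinh\gamma+o(1))/\varepsilon^2$ makes the limiting bound in that lemma strictly smaller than $\varepsilon^2$. The drift is uniformly downward, so for fixed $\varepsilon$ the expected total length is $O(n^2)$. Stop and output zero if the scheme has not finished after $n^3$ steps. By Markov's inequality, this adds $O(1/n)$ to the relative mean squared error. ∎

**Proof of Proposition 2.** The increments $q(k+1)-q(k)$ are proportional to $1/p(k)+1/p(k+1)$. This gives $\log(1/q(2))=n/(2\pi)+O(\log n)$. One minimizer of $p$ is $k_*=(n+3)/4$, and $\log p(k_*+j)-\log p(k_*)\le2\pi j^2/(n-1)$. At least a constant times $\sqrt n$ increments are therefore comparable to the largest increment $h$, so $h=O(n^{-1/2})$.

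(a) With $x=q(i)$, the Green function of a nearest neighbor chain is

$$G(i,k)=x(1-x)\,g_x(q(k))\,p(k)/\nu.$$

Also $J_k(z)=0$ unless $|z-q(k)|\le h$. By (2) and Lemma 2,

$$\frac{L\nu\,\sigma_i^2(m)}{x^2(1-x)^2}\le2\int_0^1\max_{z'\in[0,1],\,|z'-z|\le h}g_x(z')^2\,dz\le\frac23+4h.$$

The last step holds because $g_x^2$ is unimodal with maximum one and integral $1/3$. The matching lower bound is (5).

(b) The lower bound is (4). For the upper bound, every nearest neighbor transition has probability at least $c=1/(2+2e)$. On the interval from $1$ to $(n+1)/2$, the chain is symmetric about $k_*$ and drifts away from it. So $(X_t-k_*)^2$ grows in mean by at least $2c$ per step until an endpoint is reached. From $k_*$, this takes expected time at most $(1+e)n^2/16<n^2/4$.

By Markov's inequality and symmetry, each endpoint is the first one reached, before time $n^2$, with probability at least $3/8$. The same holds for the other minimizer. Hence $m(k)\ge3/16$ for every $k\in D$.

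Theorem 1 of Cheng and Weare at lag one, together with their observation that $Q^1(k,\ell)\ge P(k,\ell)$, gives

$$\frac{\sigma_i^2(m)}{u(i)^2}\le\sum_{k\in D}\ \sum_{\ell\ne k:\,P(k,\ell)>0}\frac1{m(k)P(k,\ell)}.$$

They state the bound for probability vectors on $D$, and it extends to $m$ by homogeneity. The right side is at most $32n/(3c)$. ∎

## C Proofs of main results

**Proof of Theorem 1.** Take $y=q$ in part (a) and $y=1-u/H$ in part (b). In the second case, $Py-y$ equals $1/H$ on $D$ and is nonpositive elsewhere. In both cases, Lemma 2 gives $\sum_km(k)J_k(z)\le N+Mz$.

With $f_z=(z-y)_+$, define

$$U_k(z)=Pf_z(k)-(z-Py(k))_+,\qquad F(z)=\sum_{k\in D}G(i,k)U_k(z).$$

Convexity of $t\mapsto(z-t)_+$ and (7) give $0\le U_k\le J_k$. Direct integration gives $2\int_0^1U_k=\mathbf{Var}_k[y(X_1)]$. We may assume $\sigma_i^2(m)<\infty$. Applying Cauchy–Schwarz separately at each level $z$,

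$$\sum_{k\in D}\frac{G(i,k)^2}{m(k)}\mathbf{Var}_k[y(X_1)]=2\int_0^1\sum_{k\in D}\frac{G(i,k)^2U_k(z)}{m(k)}\,dz\ge2\int_0^1\frac{F(z)^2}{N+Mz}\,dz.\tag{11}$$

(a) The left side of (11) is $\sigma_i^2(m)$. Since $Pq=q$ on $D$, we have $U_k(z)=(Pf_z-f_z)(k)$ there. The sum defining $F$ telescopes:

$$F(z)=\mathbf E_i[f_z(X_T)]-f_z(i)=(1-x)z-(z-x)_+=x(1-x)g_x(z).$$

Substitution in (11) proves (a).

(b) The left side of (11) is $\sigma_i^2(m)/H^2$. Now $y(i)=0$, $y(X_T)=1$ and $\sum_kG(i,k)=H$. By (7),

$$0\le F(z)\le\sum_{k\in D}G(i,k)J_k(z)\le\mathbf E_i[f_z(X_T)]-f_z(i)+1=1-z.$$

The martingale representation $T-H=\sum_{t<T}(u(X_{t+1})-Pu(X_t))$ gives

$$2\int_0^1F(z)\,dz=\frac{\mathbf{Var}_i[T]}{H^2}=1-\delta.$$

In particular, $0\le\delta\le1$. The deficit $(1-z)^2-F(z)^2$ lies in $[0,1]$ and is at most $2(1-z-F(z))$, so its integral is at most $\delta$. Since $1/(N+Mz)$ is nonincreasing,

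$$\int_0^1\frac{(1-z)^2-F(z)^2}{N+Mz}\,dz\le\int_0^\delta\frac{dz}{N+Mz}.$$

Together with (11), this proves (b). ∎

**Proof of Corollary 1.** First suppose $s=N/M>0$. In part (a), discard the part of $V_x$ with $z<x$. Both lower bounds in Theorem 1 are then at least

$$\frac2M\left[\int_0^1\frac{(1-z)^2}{s+z}dz-\int_0^\delta\frac{dz}{s+z}\right]\ge\frac2M\left[\log\frac{1+s}{s+\delta}-\frac32\right].$$

Here we used $(1-z)^2/(s+z)\ge1/(s+z)-(2-z)$. Rearranging gives (3). The case $N=0$ arises only in part (a), and follows by letting $N\downarrow0$. ∎

**Proof of Theorem 2.** We construct chains whose committors are prescribed reparametrizations of $q$, and then bound their Fisher information with Lemma 2.

*The reparametrization.* Put $w(z)=\rho L+Mz$, $V=V_x(M,\rho L)$ and $\phi=2g_x/(Vw)$. Irreducibility gives $\rho>0$, so $\phi$ is continuous. By the definition of $V$,

$$\int_0^1g_x\phi=1,\qquad\frac12\int_0^1w\phi^2=\frac1V.\tag{12}$$

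Both $g_x$ and $\phi$ increase on $[0,x]$ and decrease on $[x,1]$, and $g_x$ has mean $1/2$ on each interval. Chebyshev's integral inequality and (12) give $\int_0^1\phi\le2$.

Let $\Phi$ solve $\Phi''=-\phi$ with $\Phi(0)=\Phi(1)=0$. By Rolle's theorem, $|\Phi'|\le2$. The Green function of this boundary value problem at $x$ is $x(1-x)g_x$, so $\Phi(x)=x(1-x)$. For $|\theta|\le\eta$, the map $\psi(z)=z+\theta\Phi(z)$ is an increasing bijection of $[0,1]$ with $1-2\eta\le\psi'\le1+2\eta$.

*The chains.* Define

$$\Delta(k,\ell)=\frac{\Phi(q(\ell))-\Phi(q(k))}{q(\ell)-q(k)},\qquad P_\theta(k,\ell)=\frac{P(k,\ell)}{Z_\theta(k)\,(1+\theta\Delta(k,\ell))},$$

where $Z_\theta(k)$ normalizes the row and $\Delta(k,\ell)=\Phi'(q(k))$ if $q(\ell)=q(k)$. Since $|\Delta|\le2$, we have $1-2\eta\le1/Z_\theta(k)\le1+2\eta$, and (6) follows. The function $\Delta$ is symmetric. So if $P$ is reversible, then $P_\theta$ is reversible with respect to $p(k)Z_\theta(k)$.

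By construction,

$$\sum_\ell P_\theta(k,\ell)\,[\psi(q(\ell))-\psi(q(k))]=\frac{(Pq-q)(k)}{Z_\theta(k)}.$$

The right side vanishes on $D$, and $\psi$ fixes $0$ and $1$. Hence $q_\theta=\psi\circ q$ and $q_\theta(i)=x+\theta x(1-x)$. The same identity gives $P_\theta q_\theta\le(1+2\eta)\rho$ on $A$.

*Information in one transition.* The Fisher information $I_k(\theta)$ of row $k$ is the variance of $\Delta/(1+\theta\Delta)$ under $P_\theta(k,\cdot)$. The map $t\mapsto t/(1+\theta t)$ is $(1-2\eta)^{-2}$-Lipschitz on $[-2,2]$. Therefore

$$I_k(\theta)\le(1-2\eta)^{-4}\sum_\ell P_\theta(k,\ell)\,[\Delta(k,\ell)-\Phi'(q(k))]^2.$$

Let $S_{k\ell}$ be the interval between $q(k)$ and $q(\ell)$. When it has positive length, Taylor's formula and Cauchy–Schwarz give

$$[\Delta(k,\ell)-\Phi'(q(k))]^2=\frac{\left(\int_{S_{k\ell}}|q(\ell)-z|\,\phi(z)\,dz\right)^2}{(q(\ell)-q(k))^2}\le\frac12\int_{S_{k\ell}}|q(\ell)-z|\,\phi(z)^2\,dz.$$

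Otherwise the left side is zero. Also $|q(\ell)-z|\le(1-2\eta)^{-1}|q_\theta(\ell)-\psi(z)|$. Writing $J_k^\theta$ for the overshoot of $q_\theta$ under $P_\theta$, we obtain

$$I_k(\theta)\le\frac{(1-2\eta)^{-5}}2\int_0^1J_k^\theta(\psi(z))\,\phi(z)^2\,dz.\tag{13}$$

*Information in the data.* Condition on the independent randomness of the scheme and the estimator. The data then range over a finite set, with likelihood $\prod_tP_\theta(Y_t,Y_t')$. The score is a sum of martingale differences. So the Fisher information is $I(\theta)=\sum_km_\theta(k)I_k(\theta)$, where $m_\theta$ gives the expected counts under $P_\theta$.

Lemma 2, applied to $P_\theta$, gives

$$\sum_km_\theta(k)J_k^\theta(\psi(z))\le M\psi(z)+(1+2\eta)\rho L\le(1+2\eta)\,w(z).$$

Combining this with (12) and (13) yields $I(\theta)\le(1-2\eta)^{-6}/V$.

*The risk.* We use the van Trees inequality (Gill and Levit, 1995). In a smooth model, let the prior have a continuously differentiable density that vanishes at the ends of the parameter interval and has Fisher information $I_{\rm prior}$. Then every estimator of $\theta$ has Bayes mean squared error at least $(\sup_\theta I(\theta)+I_{\rm prior})^{-1}$.

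The density $\eta^{-1}\cos^2(\pi\theta/(2\eta))$ on $[-\eta,\eta]$ has $I_{\rm prior}=\pi^2/\eta^2<10/\eta^2$. Apply the inequality to $\hat\theta=(\hat q-x)/(x(1-x))$ and average over the independent randomness. The maximum risk is at least the Bayes risk, which proves the theorem. ∎
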